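# LiNGAM Models on Minimal Latent Polytrees: A Descendant-Set Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that a minimal latent polytree can be recovered from the cumulant discrepancy matrix of a linear non-Gaussian model. The existing argument, due to Lee [2026], checks four axioms and then invokes an inductive reconstruction theorem of Etesami et al. [2016]. We obtain the axioms from one variance identity, and we replace the induction by a formula that reads the observed descendants of each vertex off two rows of the matrix. The polytree is the Hasse diagram of these sets. The original statement omits a necessary nondegeneracy condition, which we determine exactly.

## 1 Introduction

Causal discovery asks which directed graph generated a given distribution. In a linear non-Gaussian acyclic model (LiNGAM), the distribution determines the graph when all variables are measured [Shimizu et al., 2006]. When some variables are hidden, their number and position must be inferred as well.

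Lee [2026] studies this problem for polytrees in which each hidden vertex has at least two children. The main theorem of that thesis says that a matrix of second- and third-order cumulant ratios determines the whole polytree. It has two parts:

- The matrix satisfies four *discrepancy* axioms [Lee, 2026, Prop. 4.6].
- Any matrix satisfying these axioms determines the polytree [Lee, 2026, Thm. 5.3].

The second part carries most of the difficulty and is quoted from Etesami et al. [2016, Thm. 4]. As described in the thesis, its proof is an induction on the observed vertices. It separates them according to the roots above them, rebuilds each rooted subtree recursively, and merges the subtrees along their overlaps.

We prove both parts directly. The central observation is that, for any discrepancy $\gamma$, the observed descendants of the lowest common ancestor of $i$ and $j$ form the set

$$\{k:\ 0\le\gamma(i,k)\le\gamma(i,j),\ \ \gamma(j,k)\ge0\}.$$

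Every vertex arises in this way, and inclusion between these sets gives the edges.

**Related work.** Tramontano et al. [2022] treat fully observed polytrees. Our identities (4.2) are cases of their simple trek rule, and the first expression in (4.4) appears in Lee's verification of the third axiom. Using a ratio of third-order cumulants to find a slope goes back to Geary [1942]. Sepehr and Materassi [2019] give another algorithm for polytrees with hidden vertices.

Describing a graph by its descendant sets is standard in phylogenetics. In a rooted tree these sets are the balls of an ultrametric [Semple and Steel, 2003], and networks isomorphic to the Hasse diagram of these sets are called regular [Baroni et al., 2004]. Lindeberg and Hellmuth [2025] derive regularity for shortcut-free graphs in which every vertex is the unique lowest common ancestor of a set of leaves. Our proof of Theorem 5.2 uses the same idea.

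Two results are particularly close to ours. Hellmuth et al. [2026] reconstruct graphs from the ancestor order among lowest common ancestors of pairs of leaves. A discrepancy does not directly supply this order, because its values also rank ancestors that are incomparable. Huber et al. [2023] recover the descendant sets of a multi-rooted tree from a symmetric labelling of pairs of leaves, whereas a discrepancy is asymmetric. Their Lemma 4.2 is a close relative of the comparability step in our Lemma 5.1. None of these results is assumed below.

**Contributions.**

(C1) A necessary and sufficient condition for the cumulant matrix to be a discrepancy (Proposition 4.3). The condition holds generically. We thus prove Lee's proposition in every case in which it is true.

(C2) A proof of the reconstruction theorem for arbitrary discrepancies, with no induction, separation or merging (Lemma 5.1 and Theorem 5.2).

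(C3) As a by-product, a non-recursive algorithm and its consistency (Corollary 5.4).

**Organisation.** Section 2 fixes notation and Section 3 defines the model. Section 4 verifies the axioms, Section 5 reconstructs the polytree, and Section 6 concludes.

## 2 Linear Non-Gaussian Structural Causal Models

### 2.1 Polytrees

A *polytree* $G=(V,E)$ is a finite tree with oriented edges. Paths and walks may ignore the orientations unless they are called directed. In a tree, a walk that never immediately retraces an edge is the unique path between its endpoints.

Write $u\preceq v$ if there is a directed path from $u$ to $v$, possibly of length zero. We then call $u$ an *ancestor* of $v$ and $v$ a *descendant* of $u$. Write $u\prec v$ if also $u\ne v$.

**Lemma 2.1.** *If $i$ and $j$ have a common ancestor, the path between them has the form*

$$i\leftarrow\cdots\leftarrow v\to\cdots\to j,$$

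*where $v$ may equal $i$ or $j$. The common ancestors of $i$ and $j$ are exactly the ancestors of $v$.*

*Proof.* Let $r$ be a common ancestor. The directed paths from $r$ to $i$ and to $j$ agree up to some vertex $v$ and never meet again. Their remaining parts form the path between $i$ and $j$. That path determines $v$, so the same $v$ satisfies $r\preceq v$ for every choice of $r$. Conversely, every ancestor of $v$ is a common ancestor. □

We call $v$ the *lowest common ancestor* of $i$ and $j$, and denote it by $i\wedge j$.

### 2.2 Structural Equations and Cumulants

Consider the equations

$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V. \tag{2.1}$$

The noise terms $\varepsilon_v$ are independent and centred, with variances $\omega_v>0$ and finite third moments $\kappa_v$.

For $r\preceq i$, let $a_{ri}$ be the product of the coefficients along the directed path from $r$ to $i$, with $a_{ii}=1$. Then $X_i=\sum_{r\preceq i}a_{ri}\varepsilon_r$, and $a_{ri}=a_{rv}a_{vi}$ whenever $r\preceq v\preceq i$.

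For centred variables, the cumulants of orders two and three are the moments $\Sigma_{ij}=\mathbb E[X_iX_j]$ and $C_{ijk}=\mathbb E[X_iX_jX_k]$. Expanding the products and using independence gives

$$\Sigma_{ij}=\sum_{r\preceq i,j}a_{ri}a_{rj}\,\omega_r,\qquad C_{ijk}=\sum_{r\preceq i,j,k}a_{ri}a_{rj}a_{rk}\,\kappa_r. \tag{2.2}$$

## 3 Latent–LiNGAM Polytree Model

**Definition 3.1** (Minimal latent polytree). Let $G$ be a polytree and $O\subseteq V$ a set of *observed* vertices. The other vertices are *latent*. We call $(G,O)$ a *minimal latent polytree* if each latent vertex has at least two children.

**Definition 3.2** (Latent–LiNGAM polytree model). This model consists of the equations (2.1) on a minimal latent polytree, with non-Gaussian noise and with only $(X_i)_{i\in O}$ measured.

Any vertex may have several parents, and observed vertices may have children. Minimality is used in the main proof only through the next lemma.

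**Lemma 3.3.** *In a minimal latent polytree, every vertex $v$ has an observed descendant. For each such descendant $i$, there is $j\in O$ with $v=i\wedge j$.*

*Proof.* Following edges from $v$ leads to a childless vertex, which must be observed. For the second claim, take $j=v$ if $v$ is observed. Otherwise $v$ has a child off the directed path from $v$ to $i$, and any observed descendant of this child serves as $j$. □

## 4 Cumulant-Based Discrepancy Matrix

**Definition 4.1** (Discrepancy; Etesami et al., 2016). A function $\gamma:O\times O\to\mathbb R$ is a *discrepancy* if, for all $i,j,k\in O$:

1. $\gamma(i,j)=0$ if and only if $i\preceq j$;
2. $i\wedge j=i\wedge k$ implies $\gamma(i,j)=\gamma(i,k)$;
3. $i\wedge k\prec i\wedge j$ implies $\gamma(i,j)<\gamma(i,k)$;
4. $\gamma(i,j)<0$ if and only if $i$ and $j$ have no common ancestor.

Axioms (2) and (3) apply when the lowest common ancestors exist. Lee phrases the hypothesis of (3) as $i\wedge j$ lying on the path from $i\wedge k$ to $i$. By (2), the two ancestors must be understood as distinct, and the formulations then agree. The original definition is on $V\times V$, but we need only its restriction to $O\times O$.

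**Definition 4.2** (Cumulant discrepancy; Lee, 2026). For $i,j\in O$, put

$$T(i,j)=\Sigma_{ii}C_{iij}-\Sigma_{ij}C_{iii},\qquad R(i,j)=\frac{C_{ijj}\,\Sigma_{ii}}{C_{iij}\,\Sigma_{ij}},$$

and define

$$\gamma_{\mathrm c}(i,j)=\begin{cases}-1,&\Sigma_{ij}=0,\\ 0,&\Sigma_{ij}\ne0\text{ and }T(i,j)=0,\\ R(i,j),&\text{otherwise.}\end{cases} \tag{4.1}$$

The second case includes $i=j$.

**Proposition 4.3** (Axioms). *In a latent–LiNGAM polytree model, $\gamma_{\mathrm c}$ is well defined and is a discrepancy if and only if, for all $i\in O$ and all $v\prec i$,*

$$a_{vi}\,C_{vvv}\ne0, \tag{N1}$$

$$a_{vi}\,\Sigma_{ii}\,C_{vvv}-\Sigma_{vv}\,C_{iii}\ne0. \tag{N2}$$

*These conditions hold generically, that is, outside the zero set of a nonzero polynomial in $(\lambda,\omega,\kappa)$.*

*Proof.* If $i$ and $j$ have no common ancestor, then $\Sigma_{ij}=0$ and $\gamma_{\mathrm c}(i,j)=-1$. Otherwise put $v=i\wedge j$, $a=a_{vi}$ and $b=a_{vj}$. By Lemma 2.1, the relevant sums in (2.2) run over $r\preceq v$. Factoring out $a$ and $b$ gives

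$$\Sigma_{ij}=ab\,\Sigma_{vv},\qquad C_{iij}=a^2b\,C_{vvv},\qquad C_{ijj}=ab^2\,C_{vvv}. \tag{4.2}$$

Therefore

$$T(i,j)=ab\,(a\,\Sigma_{ii}C_{vvv}-\Sigma_{vv}C_{iii}). \tag{4.3}$$

Moreover, $R(i,j)$ is defined exactly when $ab\,C_{vvv}\ne0$, and then

$$R(i,j)=\frac{\Sigma_{ii}}{a^2\,\Sigma_{vv}}=\frac{\Sigma_{ii}}{\sum_{r\preceq v}a_{ri}^2\,\omega_r}. \tag{4.4}$$

*Sufficiency.* By (N1), $ab\ne0$, so $\Sigma_{ij}\neq 0$. If $v=i$, then (4.3) vanishes and $\gamma_{\mathrm c}(i,j)=0$. If $v\prec i$, then (4.3) is nonzero by (N2), and $\gamma_{\mathrm c}(i,j)$ is the positive number (4.4). This proves (1) and (4).

For fixed $i$, the value depends only on $v$, which is (2). Replacing $v$ by a proper ancestor either changes the value from zero to a positive number, or deletes positive terms from the denominator of (4.4). This proves (3).

*Necessity.* Given $v\prec i\in O$, use Lemma 3.3 to choose $j\in O$ with $i\wedge j=v$. Axioms (1) and (4) force $\gamma_{\mathrm c}(i,j)>0$. Thus $R(i,j)$ is defined and $T(i,j)\ne0$, which give (N1) and (N2).

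*Genericity.* The coefficient of $\kappa_v$ in (N1) is $a_{vi}$, and the coefficient of $\kappa_i$ in (N2) is $-\Sigma_{vv}$. So these finitely many polynomials are nonzero, and so is their product. □

**Remark 4.4** (A condition is needed). Proposition 4.6 of Lee [2026] assumes only that the cumulants exist. This is not enough, even with nonzero coefficients and skewed noise. Let $X_1=\varepsilon_1$ and $X_2=X_1+\varepsilon_2$, with independent centred standard exponential noise. Then $T(1,2)=0$ and $T(2,1)=2\cdot2-1\cdot4=0$. Hence $\gamma_{\mathrm c}$ vanishes identically. It violates (1), and it cannot distinguish this model from the one with the labels exchanged.

**Remark 4.5** (Dropping the test $T$). A simpler definition makes (N2) unnecessary. Set $\gamma^\circ(i,i)=0$. For $i\ne j$, set $\gamma^\circ(i,j)=-1$ if $\Sigma_{ij}=0$, and $\gamma^\circ(i,j)=R(i,j)-1$ otherwise.

If $i\ne j$ and $v=i\wedge j$ exists, then $v$ is a proper ancestor of at least one of them, so (N1) makes (4.4) valid. This ratio equals $1$ at $v=i$ and strictly increases when $v$ is replaced by a proper ancestor. Thus $\gamma^\circ$ is a discrepancy under (N1) alone.

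### 4.1 Example: A Polytree with Two Latent Roots

Take the polytree $1\leftarrow g\to2\leftarrow h\to3$ with $O=\{1,2,3\}$. Let all coefficients and noise variances equal $1$, with $\kappa_g=\kappa_h=1$ and $\kappa_1=\kappa_2=\kappa_3=2$. The observed variances are $2,3,2$ and the third moments are $3,4,3$. So (N1) and (N2) hold, and

$$[\gamma_{\mathrm c}(i,j)]=\begin{pmatrix}0&2&-1\\3&0&3\\-1&2&0\end{pmatrix}.$$

The equal entries in the second row come from different ancestors, $g$ and $h$. One row therefore does not suffice to identify a vertex. We show next that two rows do.

## 5 Recovery of Latent Trees

### 5.1 Theoretical Foundation

Let $\gamma$ be any discrepancy on a minimal latent polytree $(G,O)$. For $v\in V$, let

$$D(v)=\{k\in O: v\preceq k\}.$$

For $i,j\in O$ with $\gamma(i,j)\ge0$, including $i=j$, let

$$B_{ij}=\{k\in O:\ 0\le\gamma(i,k)\le\gamma(i,j),\ \ \gamma(j,k)\ge0\}. \tag{5.1}$$

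**Lemma 5.1** (Descendant sets). $B_{ij}=D(i\wedge j)$.

*Proof.* By (4), $v=i\wedge j$ exists, and every element of either set shares an ancestor with $i$ and shares an ancestor with $j$. Fix $k\in O$ with these two properties, and put $w=i\wedge k$. We must show that $\gamma(i,k)\le\gamma(i,j)$ if and only if $v\preceq k$.

First, $v$ and $w$ are comparable under $\preceq$. Otherwise, their directed paths to $i$ first meet at a vertex $c\notin\{v,w\}$, which they enter by different edges. Follow the path from $j$ to $i$ as far as $c$, and continue along the path from $i$ to $k$:

$$j\leftarrow\cdots\leftarrow v\to\cdots\to c\leftarrow\cdots\leftarrow w\to\cdots\to k.$$

This walk never immediately retraces an edge, so it is the path between $j$ and $k$. Two of its arrows point into $c$. This contradicts Lemma 2.1, since $j$ and $k$ share an ancestor.

As $v$ and $w$ are comparable, axioms (2) and (3) show that $\gamma(i,k)\le\gamma(i,j)$ if and only if $v\preceq w$. Since $v\preceq i$, Lemma 2.1 shows that this is equivalent to $v\preceq k$. □

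The *Hasse diagram* of a family of sets has the distinct sets as vertices. It has an edge $A\to B$ when $A\supsetneq B$ and no member of the family lies strictly between them.

**Theorem 5.2** (Structure identifiability). *The map $v\mapsto D(v)$ is an isomorphism from $G$ to the Hasse diagram of*

$$\mathcal B=\{B_{ij}: i,j\in O,\ \gamma(i,j)\ge0\},$$

*and it sends each $i\in O$ to $B_{ii}$. In particular, $\gamma$ determines $(G,O)$ up to the names of the latent vertices.*

*Proof.* By Lemmas 3.3 and 5.1, $D$ maps $V$ onto $\mathcal B$, and $D(i)=B_{ii}$ for $i\in O$.

Clearly $u\preceq v$ implies $D(u)\supseteq D(v)$. Conversely, suppose $D(u)\supseteq D(v)$, and write $v=i\wedge j$ with $i,j\in O$. Then $u$ is a common ancestor of $i$ and $j$, so $u\preceq v$. Hence $D$ is an order isomorphism from $(V,\preceq)$ to $(\mathcal B,\supseteq)$.

Finally, paths in $G$ are unique. So $u\to v$ is an edge exactly when $u\prec v$ and no $x$ satisfies $u\prec x\prec v$. □

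### 5.2 Structure Recovery Algorithm

**Algorithm 1** (Descendant sets). Given a discrepancy $\gamma$ on $O$:

1. Form $B_{ij}$ for every pair with $\gamma(i,j)\ge0$, and discard duplicates.
2. Build the Hasse diagram of these sets.
3. Give $B_{ii}$ the label $i$, and declare the other vertices latent.

In the example of Section 4.1, the sets are $\{1\}$, $\{2\}$, $\{3\}$, $\{1,2\}$ and $\{2,3\}$. The last two are the latent roots $g$ and $h$.

### 5.3 Application to Cumulant Discrepancy

**Theorem 5.3** (Main theorem). *In a latent–LiNGAM polytree model satisfying (N1) and (N2), and hence for generic parameters, $\gamma_{\mathrm c}$ is a discrepancy. Algorithm 1 recovers from it all latent vertices and all directed edges of $G$. The same conclusions hold for $\gamma^\circ$ under (N1) alone.*

*Proof.* Combine Theorem 5.2 with Proposition 4.3 and Remark 4.5. □

Because the algorithm only compares numbers, it also has a simple sample version. Given $n$ independent observations, put $\tau_n=n^{-1/4}$. Compute $\hat\gamma$ as in Remark 4.5 from the sample moments, using $|\hat\Sigma_{ij}|\le\tau_n$ in place of $\Sigma_{ij}=0$. In step 1 of the algorithm, including (5.1), relax each inequality $x\le y$ to $x\le y+\tau_n$.

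**Corollary 5.4** (Consistency). *For a fixed model with (N1) and finite sixth moments, this procedure returns $G$ with probability tending to one.*

*Proof.* The sample moments have errors $O_P(n^{-1/2})$. Hence all covariance tests are correct with probability tending to one. Since $R$ is smooth wherever its denominator is nonzero, $\hat\gamma-\gamma^\circ=O_P(n^{-1/2})=o_P(\tau_n)$.

Thus each inequality that holds for $\gamma^\circ$ holds in relaxed form for $\hat\gamma$ with probability tending to one. Each inequality that fails for $\gamma^\circ$ does so by a fixed margin, so its relaxed form also fails with probability tending to one. There are finitely many inequalities, and Theorem 5.3 applies. □

## 6 Conclusion

The main theorem rests on two formulas. Equation (4.4) identifies the cumulant ratio as the reciprocal of the fraction of variance inherited from the lowest common ancestor. Equation (5.1) converts comparisons between these ratios into descendant sets, whose inclusions give the polytree. The second step uses only the discrepancy axioms, so it also reproves the reconstruction theorem of Etesami et al. in its general form.
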